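# A Convergence Theory for the Safeguarded Symmetric Rank One Update

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the minimization of a function $f:R^n\to R$ whose gradient $F$ has a locally Lipschitz continuous derivative $F_x$. From the homotopy $(1-s)(x-x^0)+sF(x)$, Avriel and Dauer [1] obtained the iteration formula

$$x^{k+1}=x^k-\alpha_k[(1-\lambda_k)I+\lambda_kA_k]^{-1}F(x^k). \tag{1.1}$$

They proved convergence theorems for $A_k=F_x(x^k)$. For matrices such as those of the symmetric rank one (SR1) update they proved a termination theorem for quadratic $f$, and left other functions open.

We treat this question for the SR1 update with its usual safeguard. Fix $0<r<1$ and a symmetric matrix $A_0$. For a step $p^k\neq0$ put $y^k=F(x^k+p^k)-F(x^k)$ and $v^k=y^k-A_kp^k$. The step is called *regular* if

$$|(v^k)^Tp^k|\ge r\|v^k\|\,\|p^k\|, \tag{1.2}$$

and then

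$$A_{k+1}=A_k+\frac{v^k(v^k)^T}{(v^k)^Tp^k}, \tag{1.3}$$

where the correction is zero if $v^k=0$. If (1.2) fails, the update is *skipped* and $A_{k+1}=A_k$.

In Section 2 we show that this update has a bounded deterioration property, provided the error is measured by a suitable nonconvex function of its singular values. No condition is placed on the steps. In particular, the matrices $A_k$ converge whenever the steps have finite total length.

Section 3 gives the local theory, for $x^0$ near a minimizer with positive definite Hessian and $A_0$ near that Hessian. The classical SR1 iteration converges Q-superlinearly unless *all* updates are skipped from some point on. If only finitely many are skipped, its R-order is at least the positive root $\tau_n$ of

$$\tau^{n+1}=\tau^n+1. \tag{1.4}$$

If $r<\kappa^{-1/2}$, where $\kappa$ is the condition number of the Hessian, the direction parameter of (1.1) removes the exceptional case. It suffices to let $\alpha_k=\lambda_k$ approach 1 at the rate $1/k$ after skipped updates. Section 4 shows that the exceptional case does occur, and that a summable approach to 1 need not remove it.

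Section 5 allows arbitrary $x^0$ and $A_0$. If the initial level set is bounded, the standard SR1 trust region method has a stationary limit point. If it converges to a minimizer with positive definite Hessian and skips only finitely many updates, then it converges Q-superlinearly with R-order at least $\tau_n$. Finally, for strongly convex $f$ with known bounds on the Hessian and a correspondingly small $r$, we give an SR1 method that converges Q-superlinearly with no hypothesis on the sequences it generates.

The update goes back to Davidon and Broyden, among others; see [2]. The bounded deterioration theory of Broyden, Dennis and Moré [3, 7] covers the main rank two updates but not this one. Conn, Gould and Toint [6] proved that $A_k$ tends to the Hessian if the iterates converge and the steps are regular and uniformly linearly independent. Khalfan, Byrd and Schnabel [10] dropped the independence. They obtained $(n+1)$-step superlinear convergence, assuming regular steps and bounded, positive definite matrices. Byrd, Khalfan and Schnabel [4] obtained the same rate for a trust region method without positive definiteness, still assuming regular steps and bounded matrices; see also [12, Section 6.2]. Kelley and Sachs [9] studied further conditions for local convergence. The explicit superlinear rates in [15, 16, 17] concern modified methods, which enlarge the matrix between updates so that it stays above the Hessian.

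Compared with [4], Theorem 5.2 proves boundedness of the matrices instead of assuming it, and replaces $n+1$ steps by one. The order (1.4) is the classical order of the $(n+1)$-point secant method with points in general position [13]. Here no general position is required. To our knowledge, neither bounded deterioration nor one-step superlinear convergence was known for (1.2)–(1.3) without further hypotheses of the kinds just listed.

## 2. Derivation of the basic estimates

Vector norms are Euclidean and matrix norms are the induced ones. The singular values of a symmetric matrix $E$ are $s_1(E)\ge\dots\ge s_n(E)$, and we put $s_{n+1}(E)=0$. We use Weyl's inequality $|s_i(E)-s_i(\tilde E)|\le\|E-\tilde E\|$ throughout. Let

$$G_k=\int_0^1F_x(x^k+tp^k)\,dt,\qquad \rho_k=\frac{\|v^k\|}{\|p^k\|},$$

so that $y^k=G_kp^k$.

Consider a regular step with $v^k\ne0$. Write $E=A_k-G_k$, $E'=A_{k+1}-G_k$, $p=p^k/\|p^k\|$ and $\rho=\rho_k$. Then

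$$E'=E-\frac{Epp^TE}{p^TEp},\qquad \|p\|=1,\qquad \|Ep\|=\rho>0,\qquad |p^TEp|\ge r\rho. \tag{2.1}$$

In particular $\|E'-E\|\le\rho/r$. Formula (2.1) is Wedderburn's rank reduction formula [5]. Our first result is a quantitative form of it: one singular value comparable to $\rho$ or larger is removed, and those below it move up one place.

**Proposition 2.1.** *Assume (2.1), and write $s_i=s_i(E)$ and $s_i'=s_i(E')$. Let $j$ be the largest index with $s_j\ge r\rho/2$. Then*

$$s_i'\le s_i+\rho/r\quad(i<j),\qquad s_i'\le\frac4{r^2}\,s_{i+1}\quad(j\le i\le n).$$

*Proof.* The index $j$ exists because $s_1\ge\rho$. The first estimate is Weyl's inequality.

Let $i\ge j$, and let $V$ be the span of orthonormal eigenvectors of $E$ belonging to $s_{i+1},\dots,s_n$. Write $p=w+u$ with $w\in V$ and $u\perp V$. Then

$$r\rho\le|w^TEp|+|u^TEp|\le s_{i+1}+\rho\|u\|.$$

Since $s_{i+1}<r\rho/2$, we get $\|u\|\ge r/2$. Hence $V$ and $p$ span a space of dimension $n-i+1$.

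Let $z=tp+z'$, with $z'\in V$, be a vector of this space. Then

$$\|z\|^2\ge\|z'\|^2-(p^Tz')^2\ge(1-\|w\|^2)\|z'\|^2\ge\frac{r^2}4\|z'\|^2.$$

Since $E'p=0$,

$$\|E'z\|=\|E'z'\|\le\|Ez'\|+\frac{\rho\,|p^TEz'|}{r\rho}\le\frac2r\,s_{i+1}\|z'\|\le\frac4{r^2}\,s_{i+1}\|z\|.$$

The minimax characterization of $s_i'$ gives the second estimate. □

The bound $\|E'z'\|\le(1+1/r)\|Ez'\|$ also underlies the analysis in [6], where it is applied to earlier steps. Applied repeatedly, it loses a constant factor at each update. We compensate for this loss with the shift of index in Proposition 2.1, by giving the smaller singular values the larger weights. Put

$$\beta=\frac8{r^2},\qquad \Phi(E)=\sum_{i=1}^n\beta^is_i(E),\qquad C=2\beta^n.$$

Then $\Phi(0)=0$ and

$$\|E\|\le\Phi(E),\qquad|\Phi(E)-\Phi(\tilde E)|\le C\|E-\tilde E\|. \tag{2.2}$$

**Proposition 2.2.** *Under (2.1), $\Phi(E')\le\Phi(E)-\rho/r$.*

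*Proof.* By Proposition 2.1,

$$\Phi(E')\le\sum_{i<j}\beta^i\Big(s_i+\frac\rho r\Big)+\sum_{i\ge j}\beta^{i+1}s_{i+1}\le\Phi(E)-\beta^js_j+2\beta^{j-1}\frac\rho r.$$

Moreover $\beta^js_j\ge\beta^jr\rho/2=4\beta^{j-1}\rho/r$. □

A second function of the singular values gives an estimate whose constants do not involve $n$. Put

$$\ell=\log(1/r),\qquad q=\frac1{4(1+\ell)},\qquad N(E)=\sum_{i=1}^ns_i(E)^q.$$

Since $0<q\le1$, we have $N(E+\tilde E)\le N(E)+N(\tilde E)$; see McCarthy [11].

**Proposition 2.3.** *Under (2.1), $N(E')\le N(E)-\rho^q/3$.*

*Proof.* By homogeneity we may take $\rho=1$. Integration by parts gives, for $s\ge0$,

$$s^q=\frac{c_q}2\int_0^\infty\log\Big(1+\frac{s^2}{t^2}\Big)t^{q-1}dt,\qquad c_q=\frac{2q\sin(\pi q/2)}\pi\ge\frac{2q^2}\pi.$$

Therefore

$$N(E')-N(E)=c_q\int_0^\infty t^{q-1}\log D(t)\,dt, \tag{2.3}$$

where, with $\mathrm i=\sqrt{-1}$,

$$D(t)=\frac{|\det(E'+\mathrm itI)|}{|\det(E+\mathrm itI)|}=\left|1-\frac{p^TE(E+\mathrm itI)^{-1}Ep}{p^TEp}\right|.$$

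The matrix $E-E(E+\mathrm itI)^{-1}E=\mathrm itE(E+\mathrm itI)^{-1}$ has norm at most $t$, so $D(t)\le t/r$. Also $\|(E+\mathrm itI)^{-1}\|\le1/t$, so $D(t)\le1+1/(rt)$.

By the first bound, the part of the integral in (2.3) over $(0,1)$ is at most $-1/q^2+\ell/q\le-3/(4q^2)$. By the second, the parts over $(1,1/r)$ and $(1/r,\infty)$ add up to at most

$$e^{q\ell}\Big[\ell(\ell+1)+\frac1{1-q}\Big]\le2(1+\ell)^2=\frac1{8q^2}.$$

Hence $N(E')-N(E)\le-5/(4\pi)<-1/3$. □

We can now state the bounded deterioration property. A primed sum runs over regular steps only.

**Theorem 2.4.** *Let $p^k$ be arbitrary nonzero vectors, let $G_k$ be arbitrary symmetric matrices, and put $y^k=G_kp^k$. Let $A_k$ be given by (1.2)–(1.3). Then for all symmetric matrices $Q_0,Q_1,\dots$ and all $m$,*

$$\|A_m-Q_m\|+\frac1r{\sum_{k<m}}'\rho_k\le C\Big[\|A_0-Q_0\|+\sum_{k<m}\big(\|G_k-Q_k\|+\|G_k-Q_{k+1}\|\big)\Big], \tag{2.4}$$

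$$N(A_m-Q_m)+\frac13{\sum_{k<m}}'\rho_k^q\le N(A_0-Q_0)+\sum_{k<m}\big(N(G_k-Q_k)+N(G_k-Q_{k+1})\big). \tag{2.5}$$

*Proof.* Pass from $A_k-Q_k$ to $A_k-G_k$, then to $A_{k+1}-G_k$, and then to $A_{k+1}-Q_{k+1}$. The first and third passages are estimated by (2.2), or by the subadditivity of $N$. The second changes nothing if the update is skipped or $v^k=0$. Otherwise it is estimated by Proposition 2.2 or 2.3. Summing over $k<m$ gives both inequalities. □

**Corollary 2.5.** *Suppose each $x^{k+1}$ is either $x^k$ or $x^k+p^k$. Suppose also that $F_x$ has Lipschitz constant $K$ on a convex set containing all $x^k$ and $x^k+p^k$. Then*

$$\|A_m-F_x(x^m)\|+\frac1r{\sum_{k<m}}'\rho_k\le C\Big[\|A_0-F_x(x^0)\|+K\sum_{k<m}\|p^k\|\Big]. \tag{2.6}$$

*If $\sum\|p^k\|<\infty$, then $\sum'\rho_k<\infty$ and $\{A_k\}$ converges.*

*Proof.* Take $Q_k=F_x(x^k)$ in (2.4). Both $\|G_k-Q_k\|$ and $\|G_k-Q_{k+1}\|$ are at most $K\|p^k\|/2$. Convergence follows from $\sum\|A_{k+1}-A_k\|\le r^{-1}\sum'\rho_k$. □

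## 3. The iteration formula and its local convergence

From here on $x^*$ denotes a point at which $F(x^*)=0$ and $Q=F_x(x^*)$ is positive definite. We write $e_k=\|x^k-x^*\|$. Convergence is Q-superlinear if $e_{k+1}/e_k\to0$. Every iteration stops if $F(x^k)=0$, and our statements concern iterations that do not stop. The letter $c$ denotes positive constants independent of $k$, not always the same one.

If $\kappa$ is the condition number of $Q$, then

$$p^TQp\ge\kappa^{-1/2}\|p\|\,\|Qp\|\qquad\text{for all }p. \tag{3.1}$$

To see this, multiply the inequalities $\lambda_{\min}(Q)\|p\|^2\le p^TQp$ and $\|Qp\|^2\le\lambda_{\max}(Q)\,p^TQp$.

With $\alpha_k=\lambda_k=1/(1+\mu_k)$, formula (1.1) becomes

$$(A_k+\mu_kI)p^k=-F(x^k),\qquad x^{k+1}=x^k+p^k, \tag{3.2}$$

and hence

$$F(x^{k+1})=v^k-\mu_kp^k. \tag{3.3}$$

We fix $\bar\mu\ge0$ and use the selection rule

$$\mu_k=\begin{cases}\bar\mu/k,&\text{if }k\ge1\text{ and the update at step }k-1\text{ was skipped},\\0,&\text{otherwise}.\end{cases} \tag{3.4}$$

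The classical SR1 iteration is the case $\bar\mu=0$.

**Proposition 3.1.** *Suppose $x^k\to x^*$ and $\sum\|p^k\|<\infty$. Suppose that for all large $k$ the step is regular and satisfies (3.2) with $\mu_k=0$. Then the convergence is Q-superlinear, and $e_k\le\exp(-c\,\tau_n^k)$ for all large $k$.*

*Proof.* Corollary 2.5, applied from a sufficiently late index, gives $\rho_k\to0$. By (3.3), $e_{k+1}\le c\rho_k(e_k+e_{k+1})$ for large $k$, so the convergence is Q-superlinear.

After renumbering we may assume that for all $k\ge0$ the step is regular and

$$\rho_k>0,\qquad e_{k+1}\le e_k,\qquad e_{k+1}\le c\rho_ke_k,\qquad\|G_k-Q\|\le\delta_k:=Ke_k,$$

where $K>0$ is a local Lipschitz constant of $F_x$. For $l<0$ put $\delta_l=\max\{\delta_0,\|A_0-Q\|\}$. Thus $\delta_l$ is nonincreasing in $l$.

Let $B=1+8/r^2$. We construct sets $S_k=\{l_1<\dots<l_n\}\subset\{-n,\dots,k-1\}$ such that

$$s_i(A_k-Q)\le t_i:=B^{k-l_i}\delta_{l_i},\qquad i=1,\dots,n. \tag{3.5}$$

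Take $S_0=\{-n,\dots,-1\}$. Given $S_k$, we have $t_i\ge\delta_k$, so $s_i:=s_i(A_k-G_k)\le2t_i$. Let $j$ be the index of Proposition 2.1. Then

$$\rho_k\le2s_j/r\le Bt_j. \tag{3.6}$$

For $i<j$ we have $s_i+\rho_k/r\le4s_i/r^2$. Proposition 2.1 and Weyl's inequality therefore show that $s_i(A_{k+1}-Q)$ is at most $Bt_i$ for $i<j$, at most $Bt_{i+1}$ for $j\le i<n$, and at most $\delta_k$ for $i=n$. So (3.5) holds at $k+1$ if $S_{k+1}$ is obtained from $S_k$ by removing $\pi(k):=l_j$ and inserting $k$.

The indices $\pi(k)$ are distinct and at least $-n$. Furthermore

$$\sum_{k<m}(k-\pi(k))=\sum_{l\in S_m}l-\sum_{l\in S_0}l\le nm.$$

Multiplying the inequalities (3.6), we get

$$\prod_{k<m}\rho_k\le B^{(n+1)m}\prod_{k<m}\delta_{\pi(k)}\le B^{(n+1)m}\prod_{l=-n}^{m-n-1}\delta_l.$$

Hence there is $c_1\ge1$ with $e_m\le c_1^m\prod_{l=0}^{m-n-1}e_l$ for all $m\ge n$.

Put $a_l=-\log(c_1e_l)$ and $Z_m=\sum_{l=0}^{m-1}a_l-(n+1)\log c_1$. The last inequality says that $a_m\ge Z_{m-n}$, that is,

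$$Z_{m+1}\ge Z_m+Z_{m-n}.$$

Since $a_l\to\infty$, the $Z_m$ are eventually positive. Induction with (1.4) gives $Z_m\ge c\tau_n^m$ for large $m$. The result follows from $e_m\le\exp(-Z_{m-n})$. □

We next allow any number of skipped updates. The argument follows the asymptotic theory of perturbed linear recurrences, due to Poincaré, Perron and Levinson; see [8, Chapter 8].

**Proposition 3.2.** *Suppose $\sum e_k<\infty$. Suppose that for all large $k$, (3.2) and (3.4) hold and the eigenvalues of $A_k$ are bounded below by a positive constant. Then $A_k$ converges to a matrix $A$, and either*

*(a) the convergence of $\{x^k\}$ is Q-superlinear, or*

*(b) all but finitely many updates are skipped and $\liminf e_{k+1}/e_k>0$.*

*If $r<\kappa^{-1/2}$, then (b) can occur only if $\bar\mu=0$ and $A^{-1}Q$ has two eigenvalues $1+\theta$ and $1-\theta$ with $\theta\ne0$.*

*Proof.* By Corollary 2.5, $A_k$ tends to a positive definite $A$, and $\rho_k\to0$ along the regular steps. Put $u^k=Q^{1/2}(x^k-x^*)$ and $\omega_k=\|u^{k+1}\|/\|u^k\|$. Then

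$$u^{k+1}=T_ku^k+O(\|u^k\|^2),\qquad T_k=I-Q^{1/2}(A_k+\mu_kI)^{-1}Q^{1/2}. \tag{3.7}$$

The $T_k$ are symmetric and tend to $T=I-Q^{1/2}A^{-1}Q^{1/2}$. Since $\|p^k\|=O(\|u^k\|)$, equation (3.3) gives $\omega_k=O(\rho_k+\mu_k)$. So $\omega_k\to0$ along the regular steps.

Suppose (a) fails. Then $T\neq0$. Let $\theta_0$ be the smallest modulus of a nonzero eigenvalue of $T$, and let $P$ be the orthogonal projector onto the kernel of $T$. Choose $0<\omega\le\theta_0/2$ such that $\omega_k\ge\omega$ infinitely often.

By (3.7), $\|Pu^{k+1}\|=o(\|u^k\|)$. For large $k$, the inequality $\omega_k\ge\omega$ therefore implies $\|Pu^{k+1}\|\le\frac12\|u^{k+1}\|$. This gives $\|Tu^{k+1}\|\ge\frac{\sqrt3}2\theta_0\|u^{k+1}\|$, and hence $\omega_{k+1}\ge\omega$. Thus $\omega_k\ge\omega$ for all large $k$. Only finitely many steps can then be regular, which proves (b).

Now assume (b) and $r<\kappa^{-1/2}$. Assume also that either $\bar\mu>0$ or $T$ has no pair of eigenvalues $\pm\theta$ with $\theta\ne0$. We derive a contradiction.

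For large $k$ we have $A_k=A$ and $\mu_k=\bar\mu/k$. The smallest eigenvalue of

$$T_k-T=Q^{1/2}[A^{-1}-(A+\mu_kI)^{-1}]Q^{1/2}$$

is at least $c\mu_k$. So each eigenvalue of $T_k$ exceeds the corresponding eigenvalue of $T$ by at least $c\mu_k$.

List the distinct eigenvalues $\theta_1,\dots,\theta_d$ of $T$ by decreasing modulus, with the positive one first in a tie. Fix $i<d$. Let $P_k$ be the spectral projector of $T_k$ for the eigenvalues that tend to $\theta_1,\dots,\theta_i$. It depends smoothly on $\mu_k$, so $\sum\|P_{k+1}-P_k\|<\infty$. Let $a_k$ be the smallest modulus of these eigenvalues, and $b_k$ the largest modulus of the others. For large $k$,

$$1-b_k^2/a_k^2\ge c/k. \tag{3.8}$$

This is clear if $|\theta_i|>|\theta_{i+1}|$. Otherwise $\theta_i=-\theta_{i+1}>0$ and $\bar\mu>0$, and (3.8) follows from $a_k\ge\theta_i+c\mu_k$ and $b_k\le\theta_i$.

Put $t_k=\|P_ku^k\|^2/\|u^k\|^2$ and $w=T_ku^k$. Since $\omega_k\ge\omega$, we have $w\ne0$, and the unit vectors along $w$ and $u^{k+1}$ differ by $O(e_k)$. Also

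$$\frac{\|P_kw\|^2}{\|w\|^2}\ge\frac{a_k^2t_k}{a_k^2t_k+b_k^2(1-t_k)}\ge t_k+\Big(1-\frac{b_k^2}{a_k^2}\Big)t_k(1-t_k).$$

Consequently

$$t_{k+1}\ge t_k+\frac ck\,t_k(1-t_k)-\varepsilon_k,\qquad\varepsilon_k\ge0,\quad\sum\varepsilon_k<\infty.$$

As $0\le t_k\le1$, the sequence $t_k$ converges and $\sum t_k(1-t_k)/k<\infty$. Its limit is therefore 0 or 1.

This holds for every $i<d$. Hence there is a single eigenvalue $\theta$ of $T$ with $u^{k+1}=\theta u^k+o(\|u^k\|)$. Here $\theta\neq0$ because $\omega_k\ge\omega$, and $\theta<1$ because $A$ is positive definite. Now $Q^{1/2}p^k=(\theta-1)u^k+o(\|u^k\|)$, and (3.3) gives

$$v^k=\frac\theta{\theta-1}\,Qp^k+o(\|p^k\|).$$

By (3.1) and $r<\kappa^{-1/2}$, all sufficiently late steps are regular. This contradicts (b). □

These propositions lead to the local convergence theorem.

**Theorem 3.3.** *Let $\sigma$ be the smallest eigenvalue of $Q$, and let $K$ be a Lipschitz constant of $F_x$ on the ball $\|x-x^*\|\le e_0$. Suppose*

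$$\max\{\|A_0-Q\|,\ Ke_0\}\le\varepsilon:=\frac\sigma8\Big(\frac q{5n}\Big)^{1/q},\qquad0\le\bar\mu\le\frac\sigma8.$$

*Then the iteration (3.2), (3.4) with the update (1.2)–(1.3) is well defined, $e_{k+1}\le e_k/2$ for all $k$, and $\{A_k\}$ converges. Moreover:*

*(i) If $\bar\mu>0$ and $r<\kappa^{-1/2}$, the convergence of $\{x^k\}$ is Q-superlinear.*

*(ii) If infinitely many steps are regular, it is Q-superlinear.*

*(iii) If only finitely many updates are skipped, it also has R-order at least $\tau_n$.*

*Proof.* Suppose $e_{l+1}\le e_l/2$ for $l<k$. Then $\|G_l-Q\|\le2^{-l}\varepsilon$ for $l<k$. Apply (2.5) with all $Q_l=Q$, and use $1-2^{-q}\ge q/2$. This gives

$$\|A_k-Q\|^q\le N(A_k-Q)\le n\varepsilon^q(1+4/q)\le(\sigma/8)^q.$$

So the eigenvalues of $A_k$ are at least $7\sigma/8$, and

$$e_{k+1}\le\frac8{7\sigma}\Big(\|A_k-Q\|+\mu_k+\frac K2e_k\Big)e_k\le\frac5{14}\,e_k.$$

This completes the induction. The remaining assertions follow from Propositions 3.1 and 3.2. □

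Avriel and Dauer chose $\lambda_k$, with $\alpha_k=1$, by minimizing $f$ over the interval $J$ on which $(1-\lambda)I+\lambda A_k$ is positive definite. When $A_k$ is positive definite, $1\in J$, so the next result covers their search.

**Corollary 3.4.** *Let $f$ be convex, and let $x^{k+1}=x^k+p^k$ be any point with $f(x^{k+1})\le f(x^k-A_k^{-1}F(x^k))$. If $x^0$ and $A_0$ are sufficiently close to $x^*$ and $Q$, then all $A_k$ are positive definite and $x^k\to x^*$. If in addition only finitely many updates are skipped, the convergence is Q-superlinear.*

*Proof.* For $z$ near $x^*$, convexity and the definiteness of $Q$ show that $f(x)\le f(z)$ implies $\|x-x^*\|\le c\|z-x^*\|$. So, while $x^k$ and $A_k$ are near $x^*$ and $Q$,

$$e_{k+1}\le c\big(\|(A_k-Q)(x^k-x^*)\|+e_k^2\big). \tag{3.9}$$

The induction of Theorem 3.3, with a smaller $\varepsilon$, keeps $A_k$ near $Q$ and gives $e_{k+1}\le e_k/2$. By Corollary 2.5, $A_k\to A$.

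If finitely many updates are skipped, then $\rho_k\to0$, and so $(A-Q)p^k=o(\|p^k\|)$. Now $x^*-x^k=\sum_{l\ge k}p^l$ and $\sum_{l\ge k}\|p^l\|\le3e_k$. Hence the right side of (3.9) is $o(e_k)$. □

## 4. Quadratic functions and two examples

When $f$ is quadratic, $G_k=Q$ for all $k$. Proposition 2.1 then shows that each regular step with $v^k\ne0$ lowers the rank of $A_k-Q$. There are thus at most $n$ such steps, which is the familiar source of quadratic termination. Skipped updates can prevent both termination and superlinear convergence.

**Example 4.1.** Let $f(x)=\frac12[(1+a)x_1^2+(1-a)x_2^2]$ with $0<a\le\frac12$, and let $A_0=I$. Note that $\|A_0-Q\|=a$ can be arbitrarily small. Use (3.2) with any $\mu_k\ge0$ satisfying $\sum\mu_k\le ra/6$.

As long as $A_k=I$, step $k$ multiplies the two components of the gradient by

$$\frac{\mu_k-a}{1+\mu_k}\qquad\text{and}\qquad\frac{\mu_k+a}{1+\mu_k}.$$

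So $t_k=\log|F_2(x^k)/F_1(x^k)|$ satisfies $0\le t_{k+1}-t_k\le3\mu_k/a$. Also $v^k=a(p_1^k,-p_2^k)$, and hence

$$\frac{|(v^k)^Tp^k|}{\|v^k\|\,\|p^k\|}=|\tanh t_k|\le|t_k|.$$

If $|t_0|<r/2$, induction shows that every update is skipped. Then $\|F(x^{k+1})\|/\|F(x^k)\|\to a$.

Thus case (b) of Proposition 3.2 occurs for the classical iteration, from an open cone of starting points. It persists under sufficiently small summable $\mu_k$. Avriel and Dauer let $\lambda_k$ tend to 1 quadratically, which suits exact Hessians. For the SR1 update it is the slow, nonsummable rule (3.4) that gives Theorem 3.3(i).

The second example concerns the constants in Section 2.

**Example 4.2.** Suppose $E$ has eigenvalues $a$ and $-a$ on an invariant plane. Choose a unit vector $p$ in this plane with $p^TEp=\mp ra$. Then (2.1) holds with $\rho=a$. On the plane, $E'$ has rank one and trace $\pm a/r$. On the orthogonal complement it agrees with $E$.

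Taking $E=\operatorname{diag}(1,-1)$ shows that, for $r<\frac12$, the update can increase every orthogonally invariant *norm* of the error. It also shows that Proposition 2.3 fails for exponents larger than $(\log2)/\ell$.

The construction can be repeated, with $E=A_k-G_k$. We claim that in any $(j+1)$-dimensional subspace of the kernel of $E$ one can create a single nonzero eigenvalue $\pm r^{-j}$, using changes of $G_k$ of total norm $2^{j-1}$. For $j=1$, create the eigenvalues $1$ and $-1$ by one change of norm 1 and combine them as above. For $j>1$, first create $r^{1-j}$. Then create $-r^{1-j}$ in the remaining $j$ dimensions, and combine the two.

Taking $j=n-1$ and $Q_k=G_k$ shows that any constant in (2.4) must be at least $2(2r)^{1-n}$. For $r<\frac12$, the exponential dependence on $n$ in (2.4) is therefore unavoidable. It is (2.5) that makes the radius $\varepsilon$ of Theorem 3.3 polynomial in $1/n$ for fixed $r$.

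## 5. Choice of the direction parameter and global convergence

The most common way to choose $\mu_k$ is by a trust region. We take the SR1 method of [4] in the form given in [12, Algorithm 6.2]. Fix $0<\eta<0.1$ and $\Delta_0>0$, and proceed as follows.

i) Let $p^k$ maximize $d_k(p)=-F(x^k)^Tp-\frac12p^TA_kp$ over $\|p\|\le\Delta_k$. Put $R_k=[f(x^k)-f(x^k+p^k)]/d_k(p^k)$.

ii) If $R_k>\eta$, accept the step and set $x^{k+1}=x^k+p^k$. Otherwise set $x^{k+1}=x^k$.

iii) Halve the radius if $R_k<0.1$. Double it if $R_k>0.75$ and $\|p^k\|>0.8\Delta_k$. Otherwise keep it.

iv) Apply (1.2)–(1.3), whether or not the step was accepted.

We use two standard facts [12, Chapter 4]. First, $(A_k+\mu_kI)p^k=-F(x^k)$ for some $\mu_k\ge0$, where $A_k+\mu_kI$ is positive semidefinite and $\mu_k=0$ if $\|p^k\|<\Delta_k$. Second, if $M>0$ and $M\ge\|A_k\|$, then

$$d_k(p^k)\ge\tfrac12\|F(x^k)\|\min\{\Delta_k,\ \|F(x^k)\|/M\}. \tag{5.1}$$

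Inequality (2.6) supplies exactly the growth condition on the matrices that Powell [14] assumed in his theory of trust region methods. The next two proofs follow his line of argument.

**Theorem 5.1.** *Suppose $S=\{x:f(x)\le f(x^0)\}$ is bounded. Then, for every symmetric $A_0$ and every $0<r<1$, the trust region method satisfies $\liminf\|F(x^k)\|=0$. If $S$ contains only one stationary point, $\{x^k\}$ converges to it.*

*Proof.* Accepted steps are no longer than the diameter of $S$. The radius increases only at accepted steps, and then by at most $1.25\|p^k\|$. Hence the radii are bounded. All points $x^k$ and $x^k+p^k$ therefore lie in a ball, on which $F_x$ is bounded and Lipschitz continuous.

Let $W_k$ be 1 plus the total length of the accepted steps of index at most $k$. A rejected step satisfies $\|p^l\|\le2(\Delta_l-\Delta_{l+1})$. The total decrease of the radius is at most $\Delta_0$ plus its total increase. Thus

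$$\sum_{l\le k}\|p^l\|\le cW_k. \tag{5.2}$$

By (2.6) and Taylor's theorem, there is a constant $c_1\ge1$ such that $M_k=c_1W_k$ satisfies

$$\|A_k\|\le M_k,\qquad|f(x^k)-f(x^k+p^k)-d_k(p^k)|\le M_k\|p^k\|^2. \tag{5.3}$$

Suppose $\|F(x^k)\|\ge\epsilon>0$ for all $k$. If $\Delta_k\le\epsilon/(10M_k)$, then (5.1) and (5.3) give $|R_k-1|\le0.2$, and the radius is not reduced. Since $M_k$ is nondecreasing, induction gives $\Delta_k\ge c/M_k$ for all $k$. By (5.1), each accepted step then lowers $f$ by at least $c/M_k$.

If only finitely many steps are accepted, then $M_k$ is bounded and $\Delta_k\to0$, a contradiction. Otherwise $M_k=O(i)$ at the $i$-th accepted step. Then $f(x^k)\to-\infty$, which is also impossible. This proves the first assertion.

If $S$ contains only one stationary point, that point is the unique minimizer of $f$. A subsequence converges to it, so the monotone sequence $f(x^k)$ tends to the minimum value. Every limit point of $\{x^k\}$ is therefore this minimizer. □

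**Theorem 5.2.** *Suppose $S$ is bounded and the iterates of the trust region method converge to $x^*$, where $F(x^*)=0$ and $Q=F_x(x^*)$ is positive definite. Then $\sum\|p^k\|<\infty$ and $\{A_k\}$ converges. If only finitely many updates are skipped, then:*

*(i) for all large $k$, the step is accepted, $\mu_k=0$, and $A_k$ is positive semidefinite;*

*(ii) the convergence is Q-superlinear, with R-order at least $\tau_n$.*

*Proof.* Put $\phi_k=[f(x^k)-f(x^*)]^{1/2}$. For large $k$ the quantities $\phi_k$, $e_k$ and $\|F(x^k)\|$ are within constant factors of one another. A late accepted step therefore has

$$\|p^k\|\le e_k+e_{k+1}\le c\|F(x^k)\|,$$

as well as $\|p^k\|\le\Delta_k$. By (5.1) and (5.3),

$$\phi_k-\phi_{k+1}\ge\frac{\eta\,d_k(p^k)}{2\phi_k}\ge c\,\frac{\|p^k\|}{W_k}.$$

So the sum of $\|p^k\|/W_k$ over accepted steps is finite. By the Abel–Dini theorem this sum would diverge if $W_k\to\infty$. Hence $W_k$ is bounded. Now (5.2) gives $\sum\|p^k\|<\infty$, and $\{A_k\}$ converges by Corollary 2.5.

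If finitely many updates are skipped, the same corollary gives $\rho_k\to0$. Hence

$$(p^k)^TA_kp^k=(p^k)^TQp^k+o(\|p^k\|^2).$$

For large $k$ it follows that

$$d_k(p^k)=\tfrac12(p^k)^TA_kp^k+\mu_k\|p^k\|^2\ge c\|p^k\|^2.$$

By Taylor's theorem, the actual decrease of $f$ differs from $d_k(p^k)$ by $o(\|p^k\|^2)$. Thus $R_k\to1$. Eventually every step is accepted and the radius is never reduced. Since $p^k\to0$, we have $\|p^k\|<\Delta_k$ for large $k$, which proves (i). Part (ii) follows from Proposition 3.1. □

*Remark.* Some hypothesis on skipped updates is needed for (ii). In Example 4.1 with all $\mu_k=0$, take $\Delta_0>\|F(x^0)\|$. Then $R_k\ge1-ar>\frac12$ for all $k$, and the trust region method produces the same linearly convergent sequence.

For strongly convex functions, rule (3.4) removes this hypothesis globally. Suppose numbers $0<\sigma\le L$ are known such that the eigenvalues of $F_x(x)$ lie in $[\sigma,L]$ for all $x$. Fix $\bar\mu>0$, and use the following iteration.

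i) If $A_k$ has an eigenvalue outside $[\sigma/2,2L]$, let $p^k$ be a corresponding eigenvector of length $2^{-k}$, and set $x^{k+1}=x^k$.

ii) Otherwise put $z^k=-(A_k+\mu_kI)^{-1}F(x^k)$, with $\mu_k$ given by (3.4). Let $t_k$ be the first number in $1,\frac12,\frac14,\dots$ for which

$$f(x^k+t_kz^k)\le f(x^k)+\tfrac14t_kF(x^k)^Tz^k.$$

Set $p^k=t_kz^k$ and $x^{k+1}=x^k+p^k$.

iii) In either case apply (1.2)–(1.3).

Each iteration needs one new gradient, and the matrix is changed only by the SR1 formula.

**Theorem 5.3.** *Let $f$ satisfy the Hessian bounds above, and let $0<r\le\sigma/(16L)$. For every $x^0$ and every symmetric $A_0$, this iteration converges Q-superlinearly to the minimizer of $f$. Steps of type i) occur only finitely often, $t_k=1$ for all large $k$, and $\{A_k\}$ converges.*

*Proof.* In a step of type ii), the eigenvalues of $A_k+\mu_kI$ lie in $[\sigma/2,\,2L+\bar\mu]$. Hence

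$$-F(x^k)^Tz^k\ge\frac\sigma2\|z^k\|^2,\qquad-F(x^k)^Tz^k\ge\frac{\|F(x^k)\|^2}{2L+\bar\mu}.$$

The first inequality shows that the test in ii) holds for every step length up to $3\sigma/(4L)$, so $t_k$ is bounded away from zero. The second, with strong convexity, shows that each such step reduces $f-f(x^*)$ by a fixed factor. Since $\|p^k\|\le2\|F(x^k)\|/\sigma$, these steps have finite total length. So do the steps of type i). Corollary 2.5 now shows that $\sum'\rho_k<\infty$ and that $\{A_k\}$ converges.

In a step of type i) with eigenvalue $a$, we have $v^k=(G_k-aI)p^k$. The matrix $G_k-aI$ is definite, its eigenvalues have modulus at least $\sigma/2$, and its condition number is at most $2L/\sigma$. Inequality (3.1), applied to $\pm(G_k-aI)$, shows that the step is regular. Also $\rho_k\ge\sigma/2$. There can thus be only finitely many such steps. It follows that $\sum e_k<\infty$.

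For large $k$ we now have $\rho_k\le\|G_k-A_k\|\le2L$, and we claim that

$$|(p^k)^T(G_k-A_k)p^k|\le\frac\sigma8\|p^k\|^2.$$

If the update is skipped, this follows from the failure of (1.2) and $2Lr\le\sigma/8$. At regular steps it follows from $\rho_k\to0$.

Since $z^k$ is parallel to $p^k$, we obtain $(z^k)^TG_kz^k\le-\frac54F(x^k)^Tz^k$. As $G_k\to Q$ and $z^k\to0$, Taylor's theorem gives

$$f(x^k+z^k)-f(x^k)\le\Big(\frac38-o(1)\Big)F(x^k)^Tz^k.$$

Thus $t_k=1$ for large $k$, and (3.2) holds. Finally $r<\kappa^{-1/2}$ and $\bar\mu>0$, so Proposition 3.2 gives Q-superlinear convergence. □

All these results concern exact arithmetic. For the very small thresholds $r$ used in practice, the constants of Section 2 are large, and the theorems do not predict how soon the fast convergence begins. We have obtained the order $\tau_n$ only when finitely many updates are skipped. Whether some selection rule for $\mu_k$ retains this order under infinitely many skips remains open.
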